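\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,parskip}
\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\E}{\mathbb E}
\newcommand{\one}{\mathbf 1}
\newcommand{\ind}{\mathbb I}
\newcommand{\Loss}{\operatorname{Loss}}
\newcommand{\A}{\mathcal A}

\title{Flat Market Makers, Social Welfare and Corner Traps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study a market maker that quotes the Walrasian prices of an exchange economy and keeps its reserves in a convex set $\lambda K$. Mazorra and Della Penna state that the constant sum market maker, whose $K$ is a simplex, attains the Walrasian welfare as the liquidity $\lambda$ grows. We show that this can fail with three or more assets. Welfare converges to the Walrasian level in every economy with interior demands if and only if $K$ has no corners, and any corner lets some economy lose all its gains from trade. For the three-asset constant sum market maker, under nondegeneracy assumptions, the loss is governed by a spillover index $\alpha$. It is $\Theta(1/\lambda)$ if $\alpha<1$, it is $\lambda^{\alpha-2+o(1)}$ if $1\le\alpha\le2$, and it stays bounded away from zero if $\alpha>2$. With suitable endowments, one smooth utility function realizes every $\alpha>1$. In those economies, confining the reserves to a disc lowers the loss to $O(1/\lambda)$.
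\end{abstract}

\section{Introduction}

Mazorra and Della Penna \cite{MD}, building on \cite{FDR}, study a constant function market maker (CFMM) visited by traders with a common utility function and random endowments. Their main welfare statement \cite[Proposition 3.11]{MD} is that the constant sum market maker at Walrasian prices attains the Walrasian welfare in the limit of large liquidity. The argument is that the reserves are rarely on the boundary, and their two-asset example has a loss of order $1/\lambda$. In this paper we determine how far this statement holds. With three or more assets it is false in general. A trader who finds one asset sold out buys another one instead, and these substitutions can hold the reserves in a corner however deep the pool is. We characterize the inventory sets for which this never happens, and we find the exponent of the loss in nondegenerate three-asset economies. Even when the loss vanishes, it can do so with an arbitrarily small exponent.

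Later work on CFMM exchange economies by Huang, Wang and Wang \cite{HWW} treats two assets and two recurring traders, a setting with no corners in our sense. Static fixed-price theory shows that rationing can persist at Walrasian prices \cite{Ito,CCV}. Our question is whether a large inventory removes it.

Our index is the wedge parameter of Varadhan and Williams \cite{VW}, who found that the vertex traps a reflected Brownian motion when $\alpha\ge2$. Stationary laws of such motions in planar regions are computed in \cite{HLS}. The Lyapunov method that we use near a corner comes from work on passage times of lattice walks in a quadrant \cite{AIM,MP,CMW}, and the last two of these papers also average the boundary behavior into effective reflection directions. Those theorems do not cover our chain, whose state space is a growing, continuous triangle. Indeed, \cite{CMW} leaves continuous state spaces open. We can treat our case because rationing resets the scarce reserve to zero.

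\section{Preliminaries}

\subsection{Walrasian welfare}

There are $l\ge2$ assets. An \textbf{economy} consists of a continuous, concave, nondecreasing utility $U:\mathbb R^l_+\to\mathbb R$ and an endowment distribution $\mathcal D$ with bounded support. We assume that it has a strictly positive Walrasian price, and we choose units so that this price is $\one=(1,\dots,1)$. We also assume that, for almost every $\Delta\sim\mathcal D$, the utility has a unique maximizer $\zeta=\zeta(\Delta)$ on $\{x\ge0:\one\cdot x=\one\cdot\Delta\}$. The excess demand $z=\zeta-\Delta$ then satisfies
\[
z\in H:=\{x\in\mathbb R^l:\one\cdot x=0\},\qquad \E z=0.
\]
The \textbf{Walrasian welfare} is $W^\star=\E U(\zeta)$, and the \textbf{autarky welfare} is $W^0=\E U(\Delta)$. The economy is \textbf{interior} if $\min_i\zeta_i>0$ for almost every $\Delta\ne0$.

\textbf{Observation}: All our counterexamples have $\E\Delta=\one$ and a utility that is strictly increasing, homogeneous of degree one and differentiable at $\one$. Their equilibrium price is therefore unique up to scale, as \cite{MD} requires. Indeed, at an equilibrium price $p$ there is a $\mu$ with $U(x)\le\mu\,p\cdot x$ for all $x$, with equality at every demanded bundle. By concavity, equality holds at the mean bundle $\one$, so $\mu p=\nabla U(\one)$. Moreover $W^\star=U(\E\Delta)$, which by Jensen's inequality is the highest welfare of any feasible allocation.

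\subsection{Flat market makers}

Let $T=\{R\in\mathbb R^l_+:\one\cdot R=1\}$, with vertices $e_1,\dots,e_l$. Interiors, boundaries and hyperplanes are taken in the affine hull of $T$.

\begin{definition}
An \textbf{inventory set} is a compact convex set $K\subseteq T$ with nonempty interior. A \textbf{corner} of $K$ is a boundary point with more than one supporting hyperplane. The \textbf{flat market maker} with inventory set $K$ is the fee-less CFMM with trading function
\[
C_K(R)=\max\{t\ge0:R\in tK+\mathbb R^l_+\}.
\]
\end{definition}

This is the canonical trading function of $K+\mathbb R^l_+$ in the sense of \cite{Geo}. It is concave, nondecreasing and homogeneous. At level $\lambda$, it accepts every trade at Walrasian prices that leaves the reserves in $\lambda K$. The constant sum market maker is $C_T(R)=\one\cdot R$. The simplex $T$ has corners exactly when $l\ge3$.

\section{Flat market makers with Walrasian demand}

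\subsection{Model}

The dynamics are those of \cite{MD}. Fix the liquidity $\lambda\ge1$ and initial reserves in $\lambda K$. Traders arrive one at a time with independent endowments. At reserves $R$, a trader chooses $x\ge0$ to maximize $U(x)$ subject to $R'=R+\Delta-x\in\lambda K$. She gains nothing by leaving more in the pool. Ties are broken by a fixed measurable rule. In terms of her \textbf{shortfall} $\xi=\zeta-x\in H$, the new reserves are
\[
R'=R-z+\xi .
\]
She is \textbf{rationed} if $\xi\ne0$, which happens exactly when $R-z\notin\lambda K$. We write $q(R)$ for the probability of this event, and $\E_R$ for the expectation over one trader at reserves $R$.

Let $R^{(t)}$ be the reserves after $t$ traders. For bounded measurable $\phi$, put
\[
\langle\phi\rangle=\lim_n\frac1n\sum_{t<n}\E\,\phi(R^{(t)}).
\]
To avoid assuming convergence, we take this limit along a nonprincipal ultrafilter. No constant below depends on the ultrafilter, so our bounds hold for both the lower and the upper limit.

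\begin{definition}
The \textbf{average social welfare} is $\langle\E_RU(x)\rangle$, and the \textbf{welfare loss} is
\[
\Loss_K(\lambda)=W^\star-\langle\E_RU(x)\rangle=\langle\E_R[U(\zeta)-U(x)]\rangle .
\]
\end{definition}

Every trader pays Walrasian prices and may decline to trade, so $0\le\Loss_K(\lambda)\le W^\star-W^0$.

\subsection{Welfare and corners}

\textbf{Counterexample}: Let $l=3$ and $K=T$. For $0<\varepsilon\le1/4$, put $a=(1-\varepsilon)/3$ and
\[
U(x)=x_1^ax_2^ax_3^{1-2a}+\varepsilon(2x_1+2x_2+x_3).
\]
Let $\Delta$ be uniform on $\{3e_1,3e_2,3e_3\}$. Then $\nabla U(\one)$ is proportional to $\one$, so $\zeta=\one$ and $W^\star=1+5\varepsilon$. While $x_1+x_2<1$, exchanging asset 3 for either other asset strictly raises utility. Hence $\lceil\lambda\rceil$ consecutive owners of asset 3 bring the reserves to $(0,0,\lambda)$, and this eventually happens almost surely. At that state no trader can hold all three assets, and nobody trades again. The average welfare is $5\varepsilon$ for every $\lambda$.

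This already contradicts \cite[Proposition 3.11]{MD}, but it uses traders who own a single asset. The next two theorems show that the real obstruction is the shape of $K$. All proofs are in the appendix.

\begin{theorem}\label{thm:smooth}
If $K$ has no corners, then $\Loss_K(\lambda)\to0$ in every interior economy, uniformly in the initial reserves. If moreover $K$ is a Euclidean ball of radius $\rho$ and $U(\zeta)-U(0)\le A\min_i\zeta_i$ almost surely, then
\[
\Loss_K(\lambda)\le\frac{A\,\E|z|^2}{2\rho\lambda}.
\]
\end{theorem}

Such an $A$ exists in every interior economy whose utility is homogeneous of degree one. For $l=2$ the simplex is a ball, so the statement of \cite{MD} is true for interior two-asset economies.

\begin{theorem}\label{thm:corner}
Let $y$ be a corner of $K$, and let $o$ be an interior point of $K$. There is an interior economy with $W^0<W^\star$ such that, for every $\lambda\ge1$, the reserves started at $\lambda o$ reach $\lambda y$ in expected time $O(\lambda^2)$ and never move again. In particular,
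\[
\Loss_K(\lambda)=W^\star-W^0\qquad\text{for all }\lambda\ge1 .
\]
The economy has two strictly positive endowments, a unique equilibrium price, and a strictly increasing utility that is homogeneous of degree one.
\end{theorem}

Thus a flat market maker attains the Walrasian welfare in the limit, in all interior economies, if and only if its inventory set has no corners.

\section{The constant sum market maker with three assets}

The market in Theorem \ref{thm:corner} freezes completely. We now turn to economies in which a large pool never freezes. In this section $l=3$ and $K=T$, and $T_i=\{R\in T:R_i=0\}$ is the side on which asset $i$ is sold out.

\begin{definition}
The economy is \textbf{nondegenerate} if the following hold.
\begin{enumerate}
\item[(N1)] The excess demand $z$ has a density on $H$.
\item[(N2)] For almost every $\Delta$, the trader's problem has a unique solution at every $R\in\mathbb R^3_+$.
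\item[(N3)] For each $k$, with positive probability $z_i<0$ for both $i\ne k$.
\end{enumerate}
\end{definition}

\subsection{The spillover index}

Consider a pool that starts with none of asset $i$ and with unlimited amounts of the other two. Let $v_i\in H$ be the expected shortfall of the first trader who is rationed. This trader exists almost surely, because $z_i$ is centered and not constant. The $i$th coordinate of $v_i$ is positive, so $v_i$ points from $T_i$ into $T$.

Give $H$ the inner product in which $z$ has identity covariance, and measure all angles in it. Let $\omega_k$ be the angle of $T$ at $e_k$. For $i\ne k$, let $\theta_{ik}\in(-\pi/2,\pi/2)$ be the angle between the inward normal of $T_i$ and $v_i$, counted positive when $v_i$ leans toward $e_k$.

\begin{definition}
The \textbf{spillover index} of the economy is $\alpha=\max_k\alpha_k$, where
\[
\alpha_k=\frac{\theta_{ik}+\theta_{jk}}{\omega_k},\qquad\{i,j,k\}=\{1,2,3\}.
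\]
\end{definition}

\begin{theorem}\label{thm:rate}
In every nondegenerate three-asset economy, as $\lambda\to\infty$ and uniformly in the initial reserves,
\[
\Loss_T(\lambda)=
\begin{cases}
\Theta(1/\lambda)&\text{if }\alpha<1,\\
\lambda^{\alpha-2+o(1)}&\text{if }1\le\alpha\le2,\\
\Theta(1)&\text{if }\alpha>2.
\end{cases}
\]
\end{theorem}

\subsection{Every exponent occurs}

On $H$, use the coordinates $h=2(x_1+x_2)$ and $w=(x_1-x_2)/2$.

\begin{theorem}\label{thm:all}
There is a concave, strictly increasing utility $U$ on $\mathbb R^3_+$, homogeneous of degree one and $C^\infty$ away from the origin, with the following property. For $\tau>0$, let $\Delta=\one-z$, where $z$ is uniform on a sufficiently small ellipse $\{h^2/\tau^2+w^2\le\varepsilon^2\}$. This economy is interior and nondegenerate, its equilibrium price is unique, and
\[
\alpha=1+\frac{\arctan\bigl(3/(4\tau)\bigr)}{\arctan(\tau/4)}.
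\]
Hence $\Loss_T(\lambda)=\Theta(1)$ for $\tau<\sqrt3$, and for every $\beta\in(0,1)$ there is a $\tau>\sqrt3$ with $\Loss_T(\lambda)=\lambda^{-\beta+o(1)}$.
\end{theorem}

In these economies the shortfall caused by a lack of asset 1 is proportional to $(13,-19,6)$. For every 13 units of asset 1 that she is denied, the trader takes 19 extra units of asset 2 and gives up 6 units of asset 3. The same holds with assets 1 and 2 exchanged, so each shortage feeds the other.

By Theorem \ref{thm:smooth}, a disc $K\subset T$ has loss $O(1/\lambda)$ in all of these economies. A deep pool therefore raises welfare by refusing some trades that it has the reserves to fill, without changing any price.

\section{Future Work}

Theorem \ref{thm:rate} does not decide whether the loss vanishes at $\alpha=2$, and it does not identify the factor $\lambda^{o(1)}$. With four or more assets, faces of several dimensions may act as traps, and we do not know the right index. Our results concern flat market makers only. It would be useful to know how much curvature near the boundary is needed to remove a trap.

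\appendix
\section{Appendix}

Write $\A F(R)=\E_RF(R')-F(R)$. By telescoping,
\begin{equation}\label{eq:zero}
\langle\A F\rangle=0\qquad\text{for every bounded measurable $F$ on $\lambda K$.}
\end{equation}
Let $B$ bound the wealth $\one\cdot\Delta$. It also bounds the absolute value of every coordinate of $z$, $\xi$ and $R'-R$. Constants $c,C>0$ may change from line to line, but they never depend on $\lambda$ or on the current reserves.

\subsection{Inventory sets with and without corners}

\textbf{Proof of Theorem \ref{thm:smooth}}: Fix an interior point $o$ of $K$. Let $N$ be the gauge of $K-o$ on $H$, and put $X=R-\lambda o$. Since $K$ has no corners, $N$ is differentiable away from $0$. So the convex function $N^2$ is differentiable everywhere, and hence $C^1$. Its gradient is homogeneous of degree one and uniformly continuous on compact sets. Since $z$ is bounded and centered,
\begin{equation}\label{eq:gauge}
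\E N^2(X-z)-N^2(X)=o(\lambda)\qquad\text{uniformly on }\{N(X)\le\lambda\}.
\end{equation}
Let $d=(N(X-z)-\lambda)_+$. If $d=0$ then $X'=X-z$, and otherwise $N(X')\le\lambda=N(X-z)-d$. In both cases $N^2(X')\le N^2(X-z)-2\lambda d$. By \eqref{eq:zero} and \eqref{eq:gauge}, $\langle\E_Rd\rangle\to0$.

Let $\rho=\max_{R\in K}|R-o|$ and $m=\min_i\zeta_i$. Traders with $\Delta=0$ lose nothing, so assume $m>0$. By radial projection, $\lambda K$ has a point within distance $\rho d$ of $R-z$. If $\rho d\le m$, the trader can move the reserves there and keep a bundle that is at least $(1-\rho d/m)\zeta$. In any case she gets at least $U(0)$. By concavity and monotonicity,
\begin{equation}\label{eq:oneloss}
U(\zeta)-U(x)\le\min\{1,\rho d/m\}\,\bigl(U(\zeta)-U(0)\bigr).
\end{equation}
Hence $\Loss_K(\lambda)\le C\Pr[0<m<\delta]+C\langle\E_Rd\rangle/\delta$ for every $\delta>0$. Let $\lambda\to\infty$ and then $\delta\to0$.

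If $K$ is a ball with center $o$, the left side of \eqref{eq:gauge} equals $\E|z|^2/\rho^2$. Thus $\langle\E_Rd\rangle\le\E|z|^2/(2\rho^2\lambda)$. The right side of \eqref{eq:oneloss} is at most $A\rho d$, which gives the stated bound. $\square$

The next lemma lets us prescribe how traders respond to rationing.

\begin{lemma}\label{lem:economy}
Let $g:H\to\mathbb R$ be convex, positively homogeneous of degree one, and positive away from $0$. There are $\delta>0$ and a concave, strictly increasing utility $U$, homogeneous of degree one, with the following property. If $z\in H$ is centered, $|z|\le\delta$ and $\Delta=\one-z$, then $\one$ is the unique equilibrium price and $\zeta=\one$. The optimal shortfalls are exactly the minimizers of $g(\xi)$ subject to $R-z+\xi\in\lambda K$. If $g$ is $C^\infty$ away from $0$, so is $U$.
\end{lemma}

\begin{proof}
Let $\psi(t)=\int_0^te^{-1/s}\,ds$ and $\bar x=\one\cdot x/l$. Put $U(0)=0$ and
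\[
U(x)=\bar x-\epsilon\,\bar x\,\psi\bigl(g(\one-x/\bar x)\bigr).
\]
The function $\psi\circ g$ is convex. Its perspective $\bar x\,\psi(g(\one-x/\bar x))$ is convex, homogeneous and finite on $\{\bar x>0\}$, and so it is Lipschitz on $\mathbb R^l_+$. Therefore $U$ is concave, and it is strictly increasing for small $\epsilon>0$. All derivatives of $\psi$ vanish at $0$. This gives differentiability at $\one$ and the smoothness claim.

On the budget plane, $U(\one-\xi)=1-\epsilon\psi(g(\xi))$. So $\zeta=\one$ and the market clears at the price $\one$, which is unique by the observation in Section 2.1. Declining to trade corresponds to $\xi=z$, so every minimizer has $g(\xi)\le g(z)$. For small $\delta$ this gives $\one-\xi>0$, and the constraint $x\ge0$ plays no role.
\end{proof}

\textbf{Proof of Theorem \ref{thm:corner}}: Since $y$ is a corner, there are linearly independent linear forms $n_1,n_2$ on $H$ that are nonnegative on $K-y$. Scale them so that both equal $1$ at $o-y$. Put $h=2(n_1+n_2)$ and $w=(n_1-n_2)/2$. Then
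\begin{equation}\label{eq:cone}
|w|\le h/4\qquad\text{on }K-y.
\end{equation}
Choose a two-dimensional subspace $V\subseteq H$ that contains $o-y$ and on which $(h,w)$ are coordinates. Let $\Pi$ be the projection onto $\ker h\cap\ker w$ along $V$. Write $\|\xi\|=\sqrt{h(\xi)^2+w(\xi)^2}$, and apply Lemma \ref{lem:economy} to
\begin{equation}\label{eq:g}
g=g_0+A|\Pi(\cdot)|,\qquad g_0(\xi)=\|\xi\|+\tfrac45h(\xi),
\end{equation}
where $A$ is chosen below. Let $z\in V$ have $h(z)=0$ and $w(z)=\pm\delta'$ with equal probabilities, for a small $\delta'>0$. Since $z\ne0$, we have $W^0<W^\star$. Put $X=R-\lambda y$. Initially $X\in V$, $h(X)=4\lambda$ and $w(X)=0$.

\emph{The state stays in $V$.} Suppose that $K$ contains the ball of radius $\rho$ about $o$. Let $X\in V$, and let $X'$ be a feasible new state with $s=\Pi X'\ne0$. The state $\lambda(o-y-\rho s/|s|)$ is also feasible. The segment joining the two meets $V$ within distance $|s|\operatorname{diam}(K)/\rho$ of $X'$. If $A>\operatorname{Lip}(g_0)\operatorname{diam}(K)/\rho$, that point gives a strictly smaller $g(\xi)$. So the optimal $X'$ lies in $V$.

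\emph{Rationing moves the state toward the corner.} Suppose that $\xi\ne0$ and $X'\ne0$. Moving $X'$ toward $0$ is feasible, so optimality gives
\[
\Bigl(\frac{h(\xi)}{\|\xi\|}+\frac45\Bigr)h(X')+\frac{w(\xi)}{\|\xi\|}\,w(X')\le0 .
\]
By \eqref{eq:cone}, $h(X')>0$ and $h(\xi)/\|\xi\|\le\frac14-\frac45<-\frac12$. Including the case $\xi=0$, we obtain
\begin{equation}\label{eq:down}
h(X')\le h(X)-\tfrac12\|\xi\|\qquad\text{whenever }X'\ne0.
\end{equation}

\emph{The corner absorbs.} If $X=0$ and $X'\ne0$, then \eqref{eq:down} contradicts $h(X')>0$. So no trade takes place at $X=0$. Before this state is reached, \eqref{eq:down} gives $\sum\|\xi\|\le8\lambda$, and \eqref{eq:cone} gives $|w(X)|\le\lambda$. Since $w(X)=-\sum w(z)+\sum w(\xi)$, the simple random walk $\sum w(z)$ stays in $[-9\lambda,9\lambda]$ during that time. Its expected exit time is at most $(9\lambda/\delta'+1)^2$. $\square$

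\subsection{The exponent of the loss}

Here the economy is nondegenerate and $K=T$. Distances, gradients and the Laplacian $\nabla^2$ refer to the inner product of Section 4.1. Let $r=r(R)$ be the distance from $R$ to the nearest vertex of $\lambda T$. We first relate the loss to the time spent near the boundary. We then build a test function on $T$ and transfer it to the chain.

\begin{lemma}\label{lem:loss}
For every $M$ there is a $c_M>0$ such that
\[
c_M\langle\ind\{\min\nolimits_iR_i\le M\}\rangle\le\Loss_T(\lambda)\le C\langle q\rangle .
\]
Moreover, $\Loss_T(\lambda)\ge c/\lambda$.
\end{lemma}

\begin{proof}
The upper bound holds because utilities are bounded and only rationed traders lose.

Fix $i$. By (N1) and the uniqueness of $\zeta$, there are $\delta,\delta'>0$ and a set $S$ of endowments, of probability $p>0$, with two properties. On $S$ we have $z_i\ge2\delta$, and every bundle in the budget plane with $x_i\le\zeta_i-\delta$ has $U(x)\le U(\zeta)-\delta'$. Suppose that $R_i\le M$ and that the next $n=\lfloor M/\delta\rfloor+1$ endowments lie in $S$. One of these traders withdraws at most $\delta$ of asset $i$, and so she loses at least $\delta'$. Averaging over time gives $n\Loss_T(\lambda)\ge p^n\delta'\langle\ind\{R_i\le M\}\rangle$. Summing over $i$ proves the lower bound.

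Finally, $F=|R-\lambda e_1|^2$ satisfies $\A F\ge\E|z|^2-C\lambda q$. Hence $\langle q\rangle\ge c/\lambda$. Since $q\le\ind\{\min_iR_i\le B\}$, the last claim follows.
\end{proof}

\begin{lemma}\label{lem:test}
Let $\gamma\ge1$ with $\gamma\notin\{\alpha_1,\alpha_2,\alpha_3\}$, and put $s_k=\operatorname{sign}(\gamma-\alpha_k)$. There is a continuous function $f$ on the plane of $T$, of class $C^3$ away from the vertices, with the following properties. The inequalities are asserted away from the vertices.
\begin{enumerate}
\item[(a)] Near $e_k$ we have $f=b_k+s_kf_k$, where $b_k$ is a constant and $f_k$ is positive and homogeneous of degree $\gamma$ about $e_k$. Also $\nabla^2f>0$ on $T$ near $e_k$.
\item[(b)] $\partial_{v_i}f>0$ on $T_i$.
\item[(c)] If $\gamma<\alpha$, then $\nabla^2f>0$ on all of $T$.
\end{enumerate}
\end{lemma}

\begin{proof}
\emph{Vertices.} Take polar coordinates $(\varrho,\theta)$ at $e_k$, with $T_i$ at $\theta=0$ and $T_j$ at $\theta=\omega_k$. For small $\epsilon>0$, let $\vartheta$ be the affine function with $\vartheta(0)=\theta_{ik}+s_k\epsilon$ and $\vartheta(\omega_k)=-\theta_{jk}-s_k\epsilon$. Put
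\[
f_k=\varrho^\gamma\exp\Bigl(\gamma\int_0^\theta\tan\vartheta\Bigr),
\]
and extend the angular factor to a smooth positive function on the circle. In the wedge,
\[
\nabla f_k=\frac{\gamma f_k}{\varrho}\bigl(\hat\varrho+\tan\vartheta\,\hat\theta\bigr),\qquad
\nabla^2f_k=\frac{\gamma f_k}{\varrho^2\cos^2\vartheta}\Bigl(\gamma-\alpha_k-\frac{2s_k\epsilon}{\omega_k}\Bigr).
\]
On their respective sides, $v_i$ and $v_j$ are positive multiples of $\hat\theta-\tan\theta_{ik}\,\hat\varrho$ and $-\hat\theta-\tan\theta_{jk}\,\hat\varrho$. So the Laplacian and both boundary derivatives of $f_k$ have sign $s_k$. Joining the functions $s_kf_k$ with smooth cutoffs gives an $f$ that satisfies (a), and satisfies (b) near the vertices.

\emph{Sides.} On $T_i$, property (b) can fail only in a compact segment that avoids the vertices. Let $\chi\ge0$ be smooth, equal to $1$ near this segment, and supported away from the other two sides. Adding $AR_i\chi$ raises $\partial_{v_i}f$ on $T_i$ by $A(v_i)_i\chi$, which gives (b) for large $A$. Next add $A'R_i^2\chi'$, where $\chi'$ is a similar cutoff for the part of $T_i$ on which $\nabla^2f\le0$. On $T_i$ this leaves the gradient unchanged and raises the Laplacian by $2A'|\nabla R_i|^2\chi'$. After doing this on each side with $A'$ large, the set $Q=\{R\in T:\nabla^2f\le0\}$ is a compact subset of the interior of $T$.

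\emph{Interior.} Suppose that $\gamma<\alpha$ and $Q\ne\emptyset$. Choose $k$ with $s_k=-1$, and take $t_0>0$ so small that $\{f_k\le2t_0\}$ misses $T_k$. Let $\Phi$ be smooth, concave and nondecreasing, with $\Phi(t)=t$ for $t\le t_0$ and $\Phi$ constant for $t\ge2t_0$. Then $u_1=-\Phi(f_k)$ has $\partial_{v_i}u_1\ge0$ on each $T_i$ and $\nabla^2u_1\ge0$ on $T$. The last inequality is strict where $f_k<t_0$.

Choose a closed disc $D$, with center $a$, in the interior of $T\cap\{f_k<t_0\}$. The only critical point of $P(R)=\prod_iR_i^{a_i}$ in the interior of $T$ is $a$. Fix $0<t_1<\min_QP$ and $n\ge4$, and put $u_2=(P-t_1)_+^n$, extended by zero outside $T$. This function is $C^3$ and vanishes near $\partial T$. Where $P>t_1$,
\[
\nabla^2u_2=n(P-t_1)^{n-2}\bigl[(n-1)|\nabla P|^2+(P-t_1)\nabla^2P\bigr].
\]
For large $n$, the bracket is positive on the compact set $\{P\ge t_1\}\setminus\operatorname{int}D$. Adding a large multiple of $u_2$ to $f$ therefore makes the Laplacian positive on $T\setminus\operatorname{int}D$. Adding a large multiple of $u_1$ then makes it positive on $D$ as well. Properties (a) and (b) persist, after rescaling $f_k$ and changing the constants $b_j$.
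\end{proof}

\begin{lemma}\label{lem:drift}
Let $\gamma$ and $f$ be as in Lemma \ref{lem:test}, and put $f^\lambda(R)=\lambda^\gamma f(R/\lambda)$. Fix a sufficiently small $\kappa>0$. There are a constant $r_0$ and measurable functions $F=f^\lambda+O((1+r)^{\gamma-1})$ on $\lambda T$ such that
\begin{equation}\label{eq:drift}
\A F\ge c\,q\,r^{\gamma-1}+c\,r^{\gamma-2}-\mathcal E\qquad\text{whenever }r\ge r_0 .
\end{equation}
Here $\mathcal E=0$ if $\gamma<\alpha$, and $\mathcal E=C\lambda^{\gamma-2}\ind\{r\ge\kappa\lambda\}$ if $\gamma>\alpha$.
\end{lemma}

\begin{proof}
\emph{Averaging the shortfalls.} Let $\eta_i(t)$ be the expected shortfall of the first rationed trader when the pool starts with $t$ units of asset $i$ and unlimited amounts of the others. It is bounded, and $\eta_i(0)=v_i$. A rationed trader exhausts asset $i$, since otherwise she could move toward $\zeta$ and gain. So the next reserve is $t'=(t-z_i)_+$, and conditioning on the first trader gives
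\begin{equation}\label{eq:corrector}
\E\bigl[\xi+\eta_i(t')-\eta_i(t)\bigr]=\Pr[z_i>t]\,v_i .
\end{equation}

We claim that $\eta_i(t)$ has a limit as $t\to\infty$. Let $Z$ be the first positive partial sum of successive values of $z_i$. It has a density supported in $(0,B]$. By the strong Markov property,
\[
\eta_i(t)=a_i(t)+\E[\eta_i(t-Z);Z\le t],
\]
where $a_i(t)$ is the contribution of the event $Z>t$. The function $a_i$ is bounded and measurable, and it vanishes for $t>B$. We use the key renewal theorem for spread-out laws \cite[Section VI.1]{Asm}: if the step law has a density and a finite mean, and the forcing term is bounded, integrable and tends to zero, then the locally bounded solution of the renewal equation converges. This proves the claim.

Put $\bar\eta_i=\eta_i-\eta_i(\infty)$, and define
\[
Y(R)=R+\sum_i\bar\eta_i(R_i),\qquad J=Y(R')-Y(R).
\]
Both $Y-R$ and $J$ are bounded. If all reserves are at least $B$, then $q=0$, and \eqref{eq:corrector} gives $\E_RJ=0$. Suppose instead that $R_i<B$ and $r$ is large. The other two reserves are then at least $cr$ and impose no constraint. By (N2), equation \eqref{eq:corrector} applies to asset $i$. For $j\ne i$ we have $\E\bar\eta_j(R_j-z_j)=\bar\eta_j(R_j)$, and $R'_j=R_j-z_j$ unless the trader is rationed. Since $\bar\eta_j$ vanishes at infinity,
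\begin{equation}\label{eq:mean}
\E_RJ=q\,(v_i+o(1))\qquad\text{as }r\to\infty,\text{ uniformly in }\lambda.
\end{equation}

\emph{Taylor expansion.} By homogeneity near the vertices and compactness elsewhere, $|D^nf^\lambda|\le Cr^{\gamma-n}$ for $n=1,2,3$ within any fixed distance of $\lambda T$. For the same reasons, $\partial_{v_i}f^\lambda\ge cr^{\gamma-1}$ on $\lambda T_i$, and $\frac12\nabla^2f^\lambda\ge2c_0r^{\gamma-2}-\mathcal E$ on $\lambda T$ for some $c_0>0$. For large $r$,
\[
\A(f^\lambda\circ Y)=Df^\lambda(Y)[\E_RJ]+\tfrac12\E_R\,D^2f^\lambda(R)[J,J]+O(r^{\gamma-3}).
\]
If $q=0$, the first term is zero. If $q>0$, then $Y$ is within a bounded distance of some $\lambda T_i$, and by \eqref{eq:mean} the first term is at least $c\,q\,r^{\gamma-1}$.

The second term is always at least $-C_0r^{\gamma-2}$, for some constant $C_0$. On $\{\min_iR_i>M\}$, the quantity $|J+z|$ tends to zero uniformly as $M\to\infty$. Since $z$ has identity covariance, we can fix $M\ge B$ so that the second term is at least $c_0r^{\gamma-2}-\mathcal E$ on that set.

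\emph{The boundary layer.} Let $\varphi(t)=(M+B-t)_+^2$ and $\sigma^2=\min_i\E z_i^2>0$. By convexity, $\E\varphi(t-z_i)-\varphi(t)\ge0$, and this difference equals $\E z_i^2$ when $t\le M$. Accounting for rationed traders,
\[
\E_R\,\varphi(R_i')-\varphi(R_i)\ge\sigma^2\ind\{R_i\le M\}-Cq .
\]
Now define
\[
F=f^\lambda\circ Y+\frac{C_0+c_0}{\sigma^2}\,(1+r)^{\gamma-2}\sum_i\varphi(R_i).
\]
Before and after one step, the weight $(1+r)^{\gamma-2}$ equals $r(R)^{\gamma-2}+O(r(R)^{\gamma-3})$. Adding the estimates gives
\[
\A F\ge c\,q\,r^{\gamma-1}+c_0r^{\gamma-2}-\mathcal E-Cq\,r^{\gamma-2}-Cr^{\gamma-3}.
\]
For large $r_0$, the last two terms are absorbed by the first two. The estimate on $F-f^\lambda$ follows from the bound on $Df^\lambda$.
\end{proof}

\textbf{Proof of Theorem \ref{thm:rate}}: Let $\gamma$ and $F$ be as in Lemma \ref{lem:drift}, and let $\lambda$ be large.

\emph{Lower bound.} Suppose that $\gamma<\alpha$. On $\{r<r_0\}$, the one-step changes of $F$ are bounded uniformly in $\lambda$. So \eqref{eq:drift} gives $\A F\ge c(1+r)^{\gamma-2}-C\,\ind\{r<r_0\}$ everywhere. By Lemma \ref{lem:loss}, equation \eqref{eq:zero} and the bound $r\le C\lambda$,
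\begin{equation}\label{eq:lower}
\Loss_T(\lambda)\ge c\langle\ind\{r<r_0\}\rangle\ge c\langle(1+r)^{\gamma-2}\rangle\ge c\min\{1,\lambda^{\gamma-2}\}.
\end{equation}

\emph{Upper bound.} Suppose that $\gamma>\alpha$, so that every $s_k=1$. Let $N_k$ be the set of states at distance less than $\kappa\lambda$ from $\lambda e_k$. On $N_k$, the function $F-\lambda^\gamma b_k$ is bounded for $r\le r_0$ and tends to infinity with $r$, uniformly in $\lambda$. So there are constants $L$ and $r_1>r_0$ such that it is at most $L$ for $r\le r_0$ and larger than $L$ for $r\ge r_1$. Define
\[
\tilde F=\max\{F,\lambda^\gamma b_k+L\}\ \text{ on }N_k,\qquad\tilde F=F\ \text{ elsewhere}.
\]
Let $b$ bound the length of one step, and put $r_2=r_1+b$. If $r\ge r_2$, then $\A\tilde F=\A F$. If $r<r_2$, then $\A\tilde F\ge0$, for one of two reasons. Either $\tilde F(R)$ equals the floor $\lambda^\gamma b_k+L$ and cannot decrease in one step, or $r>r_0$ and $\tilde F(R)=F(R)$, so that $\A\tilde F\ge\A F\ge0$. Since $\gamma\ge1$, equations \eqref{eq:zero} and \eqref{eq:drift} give
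\begin{equation}\label{eq:outer}
\bigl\langle(q+r^{\gamma-2})\,\ind\{r\ge r_2\}\bigr\rangle\le C\lambda^{\gamma-2}.
\end{equation}
By (N3), for some $\delta>0$, a trader has $z_i,z_j\le-\delta$ with positive probability. Near $\lambda e_k$ such a trader is not rationed. Hence, from any state with $r<r_2$, the chain visits $\{r_2\le r\le r_2+b\}$ within $n$ steps with probability at least $p$, where $n$ and $p>0$ are constants. Averaging over time and using \eqref{eq:outer},
\[
\langle\ind\{r<r_2\}\rangle\le\frac np\,\langle\ind\{r_2\le r\le r_2+b\}\rangle\le C\lambda^{\gamma-2}.
\]
Together with \eqref{eq:outer} and Lemma \ref{lem:loss}, this gives
\begin{equation}\label{eq:upper}
\Loss_T(\lambda)\le C\langle q\rangle\le C\lambda^{\gamma-2}.
\end{equation}

\emph{The three cases.} If $\alpha<1$, take $\gamma=1$ in \eqref{eq:upper} and use the bound $c/\lambda$ of Lemma \ref{lem:loss}. If $1\le\alpha\le2$, let $\gamma\downarrow\alpha$ in \eqref{eq:upper} and $\gamma\uparrow\alpha$ in \eqref{eq:lower}, using the bound $c/\lambda$ in place of \eqref{eq:lower} when $\alpha=1$. If $\alpha>2$, take $\gamma\in(2,\alpha)\setminus\{\alpha_1,\alpha_2,\alpha_3\}$ in \eqref{eq:lower}, and recall that the loss is at most $W^\star-W^0$. $\square$

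\textbf{Proof of Theorem \ref{thm:all}}: Apply Lemma \ref{lem:economy} to $g_0=\sqrt{h^2+w^2}+\frac45h$. Conditions (N1) and (N3) hold because $z$ is uniform on a neighborhood of $0$. Condition (N2) holds because the sublevel sets of $g_0$ are ellipses, and so are strictly convex.

On $H$ we have $x_1=h/4+w$, $x_2=h/4-w$ and $x_3=-h/2$. When only asset $i$ is scarce, the shortfall minimizes $g_0$ subject to a lower bound on $\xi_i$. In the coordinates $(h,w)$,
\[
\nabla g_0(-3,\pm4)=\tfrac45\bigl(\tfrac14,\pm1\bigr),\qquad\nabla g_0(-1,0)=\tfrac25\bigl(-\tfrac12,0\bigr).
\]
By the first-order conditions, all shortfalls for assets $1,2,3$ lie on the rays through $(-3,4)$, $(-3,-4)$ and $(-1,0)$ respectively. The same is then true of $v_1,v_2,v_3$.

In the coordinates $(h/\tau,w)$, the covariance of $z$ is a multiple of the identity, and the wedge at $e_3$ is $\{|w|\le h/4\}$. Therefore
\[
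\omega_3=2\arctan(\tau/4),\qquad\theta_{13}=\theta_{23}=\frac{\omega_3}2+\arctan\frac3{4\tau}.
\]
So $\alpha_3$ is given by the stated formula, and $\alpha_3>1$.

In asset coordinates, $v_1$ is a positive multiple of $(13,-19,6)$. Its first and third coordinates are positive, so it points strictly into the wedge at $e_2$. This means that $\pi/2+\theta_{12}<\omega_2$. Since $\theta_{32}<\pi/2$, we get $\alpha_2<1$. By symmetry $\alpha_1<1$, and so $\alpha=\alpha_3$.

As $\tau$ increases from $0$ to $\infty$, the index decreases continuously from $\infty$ to $1$, and it equals $2$ at $\tau=\sqrt3$. Theorem \ref{thm:rate} completes the proof. $\square$

\end{document}
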